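# Age of Information of Multi-user Mobile Edge Computing Systems: An Elliptic-Integral Formula and a Sharp 23/27 Bound for Exponential FCFS Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average age of information (AoI) and the average peak AoI (PAoI) of the multi-user mobile edge computing (MEC) system of Tang, Sun, Yang, and Zhou. Packets are generated by Poisson processes and pass through a shared edge server, a shared channel, and a private local server. All queues are stable and first-come-first-served (FCFS), with independent exponential service times. We derive the exact average AoI in terms of complete elliptic integrals and prove that it is not an algebraic function of the rates. Hence, the rational expression reported earlier is not exact, and no expression in radicals can replace it. We then consider lines of any number of such queues, where Poisson cross traffic may join at every hop and leaves according to independent routing decisions. We find the best possible bounds on the average AoI given the update rate and the mean delay of each hop. We prove that the average AoI of these lines is at least 23/27 of the average PAoI, and that this constant is optimal. Consequently, the PAoI-optimal offloading ratio minimizes the average AoI within a factor of 27/23.

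## I. Introduction

Real-time applications depend on fresh status information. The AoI, which is the time since the newest delivered update was generated, measures this freshness. Its average was computed for the FCFS M/M/1 queue in [2], and the more tractable PAoI was studied in [3]. The multi-source M/M/1 queue was treated in [4], whose formula was corrected in [5], [6]. The multi-source M/GI/1 queue was solved in [7].

In MEC systems, an update must be both computed and transmitted, so it crosses several queues [8]. The average AoI of two M/M/1 queues in tandem with one source is known; see [9, Theorem 2]. For longer single-source tandems, [9] gave an interval whose width is twice the standard deviation of the upstream delay. Bounds for lines with cross traffic were derived in [10], while [11] proposed a formula that adds up uncorrected single-hop terms.

The closest work is that of Tang, Sun, Yang, and Zhou [1]. Their main theorem gives rational expressions for the average AoI and PAoI of a multi-user MEC system with partial offloading. The PAoI expression is exact. The AoI derivation, like that of [4], assigns a stationary law to the other users' backlog once a user's previous packet has left, although this backlog is still in a transient phase. The corrections in [5]–[7] concern one queue and do not cover this system. In addition, [1] observed numerically that the PAoI-optimal offloading ratio is nearly AoI-optimal at all loads, but proved no such guarantee.

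Our contributions are as follows.

- We derive the exact average AoI of the system in [1] (Theorem 1) and prove that it is not algebraic in the rates (Theorem 2).
- For exponential FCFS lines of any length with independently routed Poisson cross traffic, we prove that, at a fixed update rate and fixed mean delays, the average AoI is smallest without cross traffic. This yields best possible bounds (Theorem 3).
- For these lines, we prove the sharp inequality $\frac{23}{27}\Omega\le\Delta<\Omega$ between the average AoI $\Delta$ and the average PAoI $\Omega$ (Theorem 4). To our knowledge, no sharp constant independent of the length, loads, and cross traffic was known.

Theorem 1 uses the boundary value method, which Blanc [12] applied to the transient behavior of two queues in series. Theorem 3 uses a correlation inequality. Association arguments were applied to Jackson networks earlier in [13].

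Section II describes the model, and Section III gives the exact results. Section IV presents the bounds and the offloading guarantee. Section V gives examples, and Section VI concludes the paper.

## II. System Model and Average AoI

### A. Computing Schemes

A base station generates packets for $N$ user equipments (UEs) according to independent Poisson processes. We fix a UE $U_n$ and call its packets *tagged*. Their rate is $a$, the total rate of the other packets is $b$, and $\lambda=a+b$. In the notation of [1], $a=\lambda_n$ and $b=\lambda_{-n}$.

Under *partial computing* with offloading ratio $p$, a tagged packet visits three queues:

1. the shared edge server, with rate $\mu_B'=\mu_B/p$;
2. the shared channel, with rate $\mu_D$;
3. its own local server, with rate $\mu_n'=\mu_n/(1-p)$.

*Local computing* ($p=0$) omits the first queue, and *edge computing* ($p=1$) omits the last. The queues are FCFS with infinite buffers, and all service times are independent and exponential.

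More generally, a *line network* consists of $K$ such queues with rates $\mu_1,\dots,\mu_K$, all visited in order by the tagged packets. Untagged packets enter at each hop according to independent Poisson processes of arbitrary rates. After hop $k$, an untagged packet independently moves to hop $k+1$ with a probability depending only on $k$, and otherwise leaves. Let $b_k$ be the untagged throughput of hop $k$. We assume stationarity and
$$\theta_k:=\mu_k-a-b_k>0\quad\text{for all }k.$$
The MEC system is a line network with $(b_1,b_2,b_3)=(b,b,0)$.

We use three classical facts [14, Chs. 2–3].

- **(F1)** The tagged and untagged flows into a hop are independent Poisson processes. The same holds on the link between consecutive hops.
- **(F2)** The time reversal of a line network is a line network with the same $a,b_k,\mu_k$ and the hops in the opposite order.
- **(F3)** The sojourn time at hop $k$ is exponential with rate $\theta_k$. If all packets visit all hops, the sojourn times of one packet are independent.

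### B. Average AoI and PAoI

Consider two consecutive tagged packets, the *leader* and the *follower*, with system times $T'$ and $T$. Let $I_0$ be the time between their generations, and $I_k$ the time between their departures from hop $k$. By (F1), each $I_k$ is exponential with rate $a$.

The standard area argument [1, Sec. II-B] and (F3) give
$$\Delta=\frac1a+a\,\mathbb E[I_0T],\qquad \Omega=\frac1a+\mathbb E[T]=\frac1a+\sum_{k=1}^K\frac1{\theta_k}.$$
Since $T=T'+I_K-I_0$ and $T'$ is independent of $I_0$,
$$\Omega-\Delta=\frac2a-a\,\mathbb E[I_0I_K]=\frac a2\,\mathbb E[(I_K-I_0)^2]>0.\tag{1}$$

For $t\ge0$, we denote by $\zeta_k(t)$ the positive root of
$$\zeta^2-(\theta_k-t)\zeta=\mu_k(a+t).\tag{2}$$

## III. Characterizing Average AoI and PAoI

In this section, $b>0$. The case $b=0$ is covered by the equality case of Theorem 3. Write $\alpha=\mu_D$, $\beta=\mu_B'$, $\theta_\alpha=\alpha-\lambda$, and $\theta_\beta=\beta-\lambda$. For $t>0$, set
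$$\nu=\lambda+t,\qquad \Sigma=\nu+\alpha+\beta,\qquad \Pi=b\alpha\beta,\qquad W(z)=z(\Sigma-z)+\frac\Pi z .$$
Since $\Sigma^3>27\Pi$, the equation $x^2(\Sigma-2x)=\Pi$ has roots $x_-<0<x_+<\Sigma/3$. On $[x_-,x_+]$, define
$$v(x)=\sqrt{\frac{\Pi}{\Sigma-2x}-x^2},\qquad w(x)=W(\Sigma-2x).$$
For $u\in\{\lambda,\nu,\alpha\}$, let $y_-(u)<y_+(u)$ be the roots of $y^2-(\Sigma-u)y+\Pi/u$, and let
$$J(u)=\frac{(u-y_-(u))^+}{y_+(u)-\beta}+\frac1\pi\int_{x_-}^{x_+}\frac{v(x)\,w'(x)\,dx}{(\Sigma-2x-\beta)(W(u)-w(x))}.\tag{3}$$
The integral in (3) is a complete elliptic integral. We write
$$\mathcal D[J]=\sum_{u\in\{\lambda,\nu,\alpha\}}\frac{J(u)}{\prod_{u'\ne u}(W(u)-W(u'))}$$
for the second divided difference with respect to $W$. With $d_1=\lambda t+a\beta$ and $d_2=\lambda\nu(\alpha+\beta-\lambda)-\Pi$, define
$$H(t)=\frac{1+\theta_\beta^2/d_1}{\beta(a+t)}+\frac{\theta_\beta(d_1-\lambda\theta_\beta)}{d_1d_2}-\frac{\theta_\alpha\theta_\beta\,\beta(a+t)}{\lambda\nu}\,\mathcal D[J].\tag{4}$$
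At $t=0$, at $t=\theta_\alpha$, and where $d_2=0$, $H$ is defined as the limit in $t$. The proof shows that these limits exist.

**Theorem 1.** *In the stable MEC system with partial computing and $b>0$, the average AoI of $U_n$ is*
$$\Delta_{n,p}=\Omega_{n,p}-aH(0)-\frac{a}{\mu_n'^2}+\frac{a^2}{\mu_n'}H(\mu_n'-a),\tag{5}$$
*where $\Omega_{n,p}=\frac1a+\frac1{\mu_B'-\lambda}+\frac1{\mu_D-\lambda}+\frac1{\mu_n'-a}$ is the average PAoI.*

*Proof:* See Appendix A. ∎

**Corollary 1.** *Under local computing, let $\zeta(t)$ be the root (2) for the channel, and let $\theta=\mu_n-a$. Then*
$$\Delta_{n,l}=\frac1a+\frac1{\mu_D-\lambda}+\frac1\theta-\frac a{\zeta(0)^2}-\frac a{\mu_n^2}+\frac{a^2}{\mu_n\zeta(\theta)(\zeta(\theta)+\theta)}.$$

*Proof:* Step 1 of Appendix A applies unchanged with one shared hop. In that case, differentiating (8) at $s=0$ shows that the function in (10) equals $1/(\zeta(t)(\zeta(t)+t))$. ∎

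**Corollary 2.** *Under edge computing, with $\beta=\mu_B$,*
$$\Delta_{n,e}=\frac1a+\frac1{\mu_B-\lambda}+\frac1{\mu_D-\lambda}-aH(0).$$

*Proof:* Combine (1) with (11). ∎

Square roots therefore suffice when one queue is shared. The next result shows that they do not suffice when two are shared.

**Theorem 2.** *No nonzero polynomial $P$ satisfies $P(a,b,\mu_B',\mu_D,\mu_n',\Delta_{n,p})=0$ throughout the stability region. Likewise, $\Delta_{n,e}$ is not an algebraic function of $(a,b,\mu_B,\mu_D)$.*

*Proof:* See Appendix B. ∎

In particular, the AoI expression in [1, Theorem 1] is not exact.

## IV. AoI Performance Optimization

We now bound the average AoI of an arbitrary line network. Let $\sigma$ be the probability measure on $[0,4]$ with density $\sqrt{\xi(4-\xi)}/(2\pi)$, and define
$$g(x_1,\dots,x_K)=1-\int\prod_{k=1}^K\frac{\xi}{\xi+u_k}\,\sigma(d\xi),\qquad u_k=\frac{x_k^2}{1+x_k}.$$

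**Theorem 3.** *In every stable line network,*
$$\Omega-\frac1a\,g\Big(\frac a{\theta_1},\dots,\frac a{\theta_K}\Big)\le\Delta<\Omega\tag{6}$$
*and*
$$\Delta\ge\Omega-\sum_{k=1}^K\frac a{\zeta_k(0)^2}.\tag{7}$$
*For any given $a,\theta_1,\dots,\theta_K$, both bounds in (6) are best possible. The lower bound is attained when all $b_k=0$. The upper bound is approached when all $b_k\to\infty$ with $\mu_k=a+b_k+\theta_k$.*

*Proof:* See Appendix C. ∎

Bound (7) strengthens the lower bound of [1, Theorem 2], which subtracts $\frac a{\kappa^2}\big(1-\frac{ab_k}{\mu_k\kappa}\big)$ for hop $k$, where $\kappa=\mu_k-b_k$. To see this, put $\zeta=\zeta_k(0)$. By (2), $(\zeta-\kappa)(\zeta+a)=ab_k$. Thus $\zeta\le\mu_k$ and $\zeta^2=\theta_k\zeta+a\mu_k\le\mu_k\kappa$, so
$$1-\frac{\kappa^2}{\zeta^2}=\frac{ab_k(\zeta+\kappa)}{\zeta^2(\zeta+a)}\ge\frac{ab_k}{\mu_k\kappa},$$
with strict inequality if $b_k>0$.

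**Theorem 4.** *Let $\Lambda(x)=x^2/(1+x)^2$ for $0\le x\le2$, and $\Lambda(x)=4(1+x)/27$ for $x\ge2$. In every stable line network, $a(\Omega-\Delta)\le\Lambda(a\,\mathbb E[T])$. Consequently,*
$$\frac{23}{27}\,\Omega\le\Delta<\Omega .$$
*For each $K$, the constant $23/27$ cannot be increased.*

*Proof:* See Appendix D. ∎

**Corollary 3.** *Consider the MEC system with possibly heterogeneous UEs and a common offloading ratio $p$. Let $\Delta(p)$ and $\Omega(p)$ be the averages over the UEs. If $p^*$ minimizes $\Omega(p)$ over the stable ratios, then $\Delta(p^*)<\frac{27}{23}\Delta(p)$ for every stable $p$.*

*Proof:* Applying Theorem 4 to each UE gives $\Delta(p^*)<\Omega(p^*)\le\Omega(p)\le\frac{27}{23}\Delta(p)$. ∎

For homogeneous UEs, $p^*$ is given explicitly in [1, Theorem 3]. We do not claim that the factor in Corollary 3 is optimal.

## V. Numerical Results

The following values are evaluations of the formulas, not simulations.

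First, take local computing with five UEs of rate 1, $\mu_D=6$, and $\mu_n=4$. Then $\zeta(0)=3$ and $\zeta(3)=4$, so Corollary 1 gives $\Delta=1093/504\approx2.169$. The bounds (7) and $\Omega$ are $2.160$ and $2.333$. The expression in [1, Corollary 1] gives $2.116$, which lies below the lower bound.

Second, take $a=1$ and three hops with $(\theta_1,\theta_2,\theta_3)=(9,1,1/9)$. Without cross traffic, the loads are $0.1$, $0.5$, and $0.9$, and the best interval in [9, Table 2] is $[9.29,11.3]$. Theorem 3 gives the exact value $\Delta\approx10.26$. It also shows that every line network with the same $a$ and the same mean delays has $10.26\le\Delta<11.12$.

## VI. Conclusion

We determined the exact average AoI of the multi-user MEC system with exponential FCFS queues and showed that it is not algebraic in the rates. For line networks of any length, we proved sharp bounds, under which the average AoI falls short of the average PAoI by at most a fraction $4/27$. Offloading decisions based on the PAoI therefore carry an AoI guarantee at every stable load.

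## Appendix A: Proof for Theorem 1

We begin with two lemmas on line networks. Let $(Q_kh)(y)=\mathbb E[h(I_k)\mid I_{k-1}=y]$. The first lemma follows the transient workload approach of [7].

**Lemma 1.** *For $t,s\ge0$, with $\omega=a+t+s$ and $\zeta=\zeta_k(t+s)$,*
$$\mathbb E[e^{-tI_{k-1}-sI_k}]=\frac a\omega\Big(1-\frac{ts}{(\zeta+t)(\zeta+s)}\Big).\tag{8}$$

*Proof:* Drop the index $k$ from $\mu_k,b_k,\theta_k$. Let $V(y)$ be the workload of an M/M/1 queue with arrival rate $b$ and service rate $\mu$, started from the leader's sojourn time $V(0)\sim\mathrm{Exp}(\theta)$. By (F1), given $I_{k-1}=y$,
$$I_k=y+V(y)-V(0)+S,\tag{9}$$
where $S\sim\mathrm{Exp}(\mu)$ is independent of $V$. The classical transient formula, quoted in [7, proof of Lemma 2], is
$$\int_0^\infty e^{-\omega y}\,\mathbb E[e^{-sV(y)}\mid V(0)=x]\,dy=\frac{e^{-sx}-(s/\psi)e^{-\psi x}}{\omega-s+bs/(\mu+s)},$$
where $\psi$ is the positive root of $\psi^2+(\mu-b-\omega)\psi=\mu\omega$. The other root is $-\zeta$. Hence $\psi\zeta=\mu\omega$, $\psi+\theta=\zeta+t+s$, and the denominator equals $(\psi-s)(\zeta+s)/(\mu+s)$. The required transform is therefore
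$$\frac{a\mu}{(\psi-s)(\zeta+s)}\Big(1-\frac{s\theta}{\psi(\theta+\psi-s)}\Big)=\frac a\omega\cdot\frac{\zeta(\zeta+t+s)}{(\zeta+t)(\zeta+s)},$$
which is (8). ∎

**Lemma 2.** *Let $f,h$ be nondecreasing and square integrable under $\mathrm{Exp}(a)$. Then $Q_kh$ is nondecreasing, and for $k\ge2$,*
$$\mathbb E[f(I_0)h(I_k)]\ge\mathbb E[f(I_0)\,(Q_kh)(I_{k-1})].$$
*Equality holds if no untagged packet moves from hop $k-1$ to hop $k$.*

*Proof:* We first establish a monotonicity property. At any point of the line, call the packets that pass after the leader, up to and including the follower, the *batch*. List their passage times backwards as $\tau_1\ge\dots\ge\tau_m$, so that the follower has rank 1. Call a second batch *larger* if $m'\ge m$ and $\tau_i'\ge\tau_i$ for all $i\le m$. Equivalently, it has at least as many points in every half-line $[x,\infty)$.

Condition on the leader's passage times at the subsequent hops. Since there is no overtaking, this does not affect the outside arrivals behind the leader, or the service times and routing decisions of the batch. Couple two batches by using the same outside arrivals and by assigning service times and routing decisions by rank. Each of the following operations preserves the order.

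- *Merging.* The batch receives the outside arrivals between the leader and the follower. A later follower collects a superset of them.
- *Service.* The departure times satisfy $D_i=\max(D_{i+1},\tau_i)+S_i$, where $D_{m+1}$ is the leader's departure time. They are nondecreasing in $m$ and in each $\tau_j$.
- *Routing.* The same ranks are deleted from both batches, and rank 1 is retained.

Thus all later spacings between the leader and the follower are stochastically nondecreasing in the batch. A batch becomes larger if we add an untagged point, or if we move the follower later and extend the Poisson points up to it. The latter shows that $Q_kh$ is nondecreasing.

Next, split the traffic on the link from hop $k-1$ to hop $k$ into three parts: the part before the leader, the batch $\mathcal B$ timed from the leader, and the part after the follower timed from the follower. By (F1), these are independent. Given all three, $I_0$ and $I_k$ are independent. The conditional law of $I_k$ does not involve the third part. By (F2), that of $I_0$ does not involve the first. Hence
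$$\mathbb E[f(I_0)h(I_k)]=\mathbb E\big[\mathbb E[f(I_0)\mid\mathcal B]\;\mathbb E[h(I_k)\mid\mathcal B]\big].$$
Both factors are nondecreasing under the addition of an untagged point to $\mathcal B$. For the first factor, this is the monotonicity property in the reversed network.

Given $I_{k-1}$, the untagged points of $\mathcal B$ form a Poisson process. The Harris–FKG inequality [15, Theorem 20.4] states that increasing square-integrable functionals of a Poisson process are nonnegatively correlated. The last display is therefore at least
$$\mathbb E\big[\mathbb E[f(I_0)\mid I_{k-1}]\,(Q_kh)(I_{k-1})\big]=\mathbb E[f(I_0)(Q_kh)(I_{k-1})].$$
If the link carries no untagged packets, $\mathcal B$ is determined by $I_{k-1}$ and equality holds. ∎

**Step 1: Reduction to the shared hops.** Reverse the two shared hops in time, so that their rates are $\alpha$ and then $\beta$. In this tandem, let $Y$ be the time between two consecutive tagged arrivals, and let $T'$ and $T$ now denote their system times. By (F2), $(I_2,I_0)$ has the law of $(Y,Y+T-T')$, with $T'$ independent of $Y$. Define the continuous function
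$$H(t)=\frac{a+t}{at}\,\mathrm{Cov}(T,e^{-tY}),\qquad H(0)=-\mathrm{Cov}(T,Y).\tag{10}$$
Then
$$\frac2a-a\,\mathbb E[I_0I_2]=aH(0),\qquad \frac1t\,\mathrm{Cov}(I_0,e^{-tI_2})=\frac{aH(t)}{a+t}-\frac1{(a+t)^2}.\tag{11}$$
At the local server, (9) gives $\mathbb E[I_3\mid I_2=y]=y+e^{-\theta_3y}/\theta_3+\text{const}$. The equality case of Lemma 2 then yields
$$\mathbb E[I_0I_3]=\mathbb E[I_0I_2]+\mathrm{Cov}(I_0,e^{-\theta_3I_2})/\theta_3 .$$
Together with (1) and (11), this gives (5). It remains to show that (10) equals (4).

**Step 2: A functional equation.** Fix $t>0$. For an arbitrary packet of the reversed tandem, let $X_1,X_2$ be its sojourn times, and let $Y$ be the time since the preceding tagged arrival. This triple is independent of whether the packet is tagged. For $\mathrm{Re}\,s_1>-\theta_\alpha$ and $s_2\ge0$, put
$$\Phi=\mathbb E[e^{-tY-s_1X_1-s_2X_2}],\qquad \Phi_0=\mathbb E[e^{-s_1X_1-s_2X_2}]=\frac{\theta_\alpha\theta_\beta}{(\theta_\alpha+s_1)(\theta_\beta+s_2)},$$
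and
$$z_0=\nu-s_1,\qquad z_1=\alpha+s_1-s_2,\qquad z_2=\beta+s_2 .$$

The next packet arrives after a time $\tau\sim\mathrm{Exp}(\lambda)$. With service times $S_1,S_2$, its sojourn times are $U+S_1$ and $(V-S_1)^++S_2$, where $U=(X_1-\tau)^+$ and $V=(X_1+X_2-\tau)^+-U$. Let $M=1$ if the first packet is tagged and $M=e^{-tY}$ otherwise, and put $\Psi(s_1,s_2)=\mathbb E[Me^{-t\tau-s_1U-s_2V}]$.

Integrating over $S_1,S_2$ and using stationarity gives
$$z_1z_2\Phi=\alpha\beta\Big(\Psi(s_1,s_2)-\frac{s_2}{\alpha+s_1}\Psi(s_1,\alpha+s_1)\Big).$$
Integrating separately over $\tau<X_1$ and $\tau>X_1$ gives
$$z_0\Psi(s_1,s_2)=a\Phi_0+b\Phi-(s_1-s_2)B(s_2)-s_2C,$$
where
$$B(s_2)=\lambda\,\mathbb E\Big[Me^{-\nu X_1}\!\int_0^\infty\! e^{-\nu r-s_2(X_2-r)^+}dr\Big],\qquad C=\frac\lambda\nu\,\mathbb E[Me^{-\nu(X_1+X_2)}].$$
Let $A(s_1)=C+z_0\Psi(s_1,\alpha+s_1)/(\alpha+s_1)$. Since $0\le U\le X_1$, this function is analytic for $\mathrm{Re}\,s_1>-\theta_\alpha$, and it is real for real $s_1$. We obtain
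$$(z_0z_1z_2-\Pi)\Phi=\alpha\beta\big(a\Phi_0-(s_1-s_2)B(s_2)-s_2A(s_1)\big).\tag{12}$$
Setting $s_1=s_2=s$ and differentiating at $s=0$ gives
$$at\,H(t)=A(0)+\frac{a(t-\theta_\beta)}{\beta(a+t)}.\tag{13}$$

**Step 3: Eliminating $B$.** We always have $z_0+z_1+z_2=\Sigma$. Suppose also that $z_0z_1z_2=\Pi$. Then $W(z_0)=W(z_1)=W(z_2)$, and
$$\prod_i(z_i-\lambda)=\lambda\big(W(\lambda)-W(z_0)\big).$$
Direct expansion shows that
$$\Phi_0\prod_i(z_i-\lambda)=\theta_\alpha\theta_\beta\Big(t-(s_1-s_2)-s_2\frac{\theta_\alpha+t}{\theta_\alpha+s_1}\Big).$$
Put $c=at\theta_\alpha\theta_\beta$ and
$$F(z)=(z-\alpha)\Big(\lambda\big(W(\lambda)-W(z)\big)A(\nu-z)+\frac{a\theta_\alpha\theta_\beta(\theta_\alpha+t)}{\alpha+t-z}\Big).$$
This function is analytic for $\mathrm{Re}\,z<\alpha+t$, apart from at most a simple pole at 0.

The left side of (12) now vanishes. Multiplying (12) by $(z_0-\alpha)\prod_i(z_i-\lambda)$ gives
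$$c(z_0-\alpha)=(z_0-\alpha)(z_1-\alpha)\tilde B(z_2)+(z_2-\beta)F(z_0),$$
where $\tilde B$ depends only on $z_2$. Exchanging $z_0$ and $z_1$ and subtracting, we obtain
$$F(z_0)-F(z_1)=c\,\frac{z_0-z_1}{z_2-\beta}.\tag{14}$$
This holds for every triple with sum $\Sigma$ and product $\Pi$ such that $z_2>\beta$ and $\mathrm{Re}\,z_0,\mathrm{Re}\,z_1<\alpha+t$.

**Step 4: Solving for $F$.** At $x=(\Sigma-\beta)/2$, we have $x^2(\Sigma-2x)=\beta(\nu+\alpha)^2/4>\Pi$. Hence $\Sigma-2x_+>\beta$, and so $x_+^2<b\alpha<\alpha^2$. Thus (14) applies to the triples $(x+iv(x),\,x-iv(x),\,\Sigma-2x)$ and gives
$$\mathrm{Im}\,F(x\pm iv(x))=\pm\frac{c\,v(x)}{\Sigma-2x-\beta}.$$
The points $x\pm iv(x)$ bound a bounded domain $G$ containing 0.

Write the integral term of (3) as $j(W(u))$. Since
$$w'(x)=\frac{2\big((\Sigma-3x)^2+v(x)^2\big)}{\Sigma-2x}>0,$$
$j$ is a Cauchy integral over the interval $w([x_-,x_+])$. Its density is Hölder continuous and vanishes at the endpoints. The three solutions of $W(z)=w(x)$ are the members of the above triple, and none lies in $G$. Therefore $j\circ W$ is analytic in $G$, with a removable singularity at 0.

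In the upper half of $G$,
$$\mathrm{Im}\,W(z)=\mathrm{Im}\,z\,\big(\Sigma-2\,\mathrm{Re}\,z-\Pi/|z|^2\big)<0.$$
By the Sokhotski–Plemelj formula, $c\,j\circ W$ extends continuously to $\partial G$ and has the same imaginary part there as $F$. Since $W$ is real on $\partial G$, we can cancel the pole of $F$ with a real multiple of $W$ and apply the maximum principle to the imaginary part. This gives constants $c_0,c_1$ with
$$F=c\,j\circ W+c_0+c_1W\quad\text{on }\overline G\setminus\{0\}.$$

Now let $u\in\{\lambda,\nu,\alpha\}$. At $y=\beta$, the quadratic defining $y_\pm(u)$ equals $-\beta(t+a\alpha/\lambda)$, $-\alpha\beta(a+t)/\nu$, and $-\beta(a+t)$, respectively. Hence $0<y_-<\beta<y_+$ and $y_-<b\alpha/u<\alpha$.

The number $m=\min(u,y_-)$ is the smallest member of the triple $(u,y_-,y_+)$. So $m\le\Sigma/3$ and $m^2(\Sigma-2m)\le\Pi$, which means $m\in\overline G$. Applying (14) to this triple and using $W(m)=W(u)$ gives
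$$F(u)=cJ(u)+c_0+c_1W(u).$$
Therefore $\mathcal D[F]=c\,\mathcal D[J]$.

**Step 5: Extracting $A(0)$.** Assume $t\ne\theta_\alpha$ and $d_2\ne0$. We have
$$W(\alpha)-W(\lambda)=\frac{\theta_\alpha d_1}\lambda,\quad W(\nu)-W(\lambda)=\frac{td_2}{\lambda\nu},\quad W(\nu)-W(\alpha)=\frac{(t-\theta_\alpha)\beta(a+t)}\nu .$$
The definition of $F$ gives
$$F(\alpha)=0,\quad F(\lambda)=-a\theta_\alpha^2\theta_\beta,\quad F(\nu)=(t-\theta_\alpha)\Big(a\theta_\beta(\theta_\alpha+t)-\frac{td_2}\nu A(0)\Big).$$
We substitute these into $\mathcal D[F]=c\,\mathcal D[J]$ and use the identity
$$\nu(\theta_\alpha+t)d_1-\lambda\theta_\alpha\beta(a+t)=t\big(d_2+t(d_1-\lambda\theta_\beta)\big).$$
The result is
$$A(0)=\frac{a\theta_\beta}{d_1}+\frac{at\theta_\beta(d_1-\lambda\theta_\beta)}{d_1d_2}-\frac{c\beta(a+t)}{\lambda\nu}\mathcal D[J].$$
Since $\beta(a+t)-d_1=t\theta_\beta$, (13) becomes (4). The excluded values of $t$ follow from the continuity of (10). ∎

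## Appendix B: Proof for Theorem 2

A finite limit of an algebraic function in one variable is algebraic in the remaining variables. Indeed, write the limit as $\varepsilon\to0$, divide the polynomial relation by the largest possible power of $\varepsilon$, and pass to the limit.

By (10), $H(t)$ is bounded as $t\to\infty$. Letting $\mu_n'\to\infty$ in (5), and using Corollary 2, we see that both claims follow if $H(0)$ is not algebraic. Suppose that it is.

Set $\lambda=1$ and $0<a<1$, and take $\alpha,\beta>1$ sufficiently close to 1. At $\alpha=\beta=1$ and $t=0$, we have $W'(1)=d_2=a\ne0$ and $y_\pm(1)=1\pm\sqrt a$. So the first term of (3) is analytic and algebraic nearby, and contributes an algebraic function to $H(0)$. It follows that the contribution of the second term to $\mathcal D[J]$ at $t=0$, namely
$$\frac1\pi\int_{x_-}^{x_+}\frac{v\,w'\,dx}{(\Sigma-2x-\beta)(W(\lambda)-w)^2(W(\alpha)-w)},$$
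is algebraic. Let $\alpha,\beta\downarrow1$ and substitute $\eta=2-2x$. We find that
$$\mathcal I(a)=\int_{\eta_1}^{\eta_2}\frac{\sqrt{(1+\eta)(3\eta^2-\eta^3-4a)}\,\big(\eta^2(3+2\eta)-a\big)}{\eta^4(\eta^2-a)^3}\,d\eta$$
is algebraic, where $\eta_1<\eta_2$ are the positive roots of $3\eta^2-\eta^3=4a$.

Let $\varepsilon=\sqrt a\to0$, so that $\eta_1/\varepsilon\to2/\sqrt3$ and $\eta_2\to3$. Split the integral at $2\varepsilon$ and $1/2$. The last piece is analytic in $a$ at 0. The first piece is meromorphic in $\varepsilon$ at 0, as the substitution $\eta=\varepsilon\xi$ shows.

On the middle piece, the integrand is $\eta^{-7}\gamma(\eta,a/\eta^2)$, where
$$\gamma(\eta,r)=\frac{\sqrt{(1+\eta)(3-\eta-4r)}\,(3+2\eta-r)}{(1-r)^3}=\sum_{i,j\ge0}\gamma_{ij}\eta^ir^j$$
is analytic for $|\eta|<1$ and $|r|<1/2$. Here $\eta\le1/2$ and $a/\eta^2\le1/4$, so we may integrate term by term. The terms with $i=2j+6$ produce logarithms, and
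$$\mathcal I(a)=(\text{a function meromorphic in }\varepsilon)-\log\varepsilon\sum_{j\ge0}\gamma_{2j+6,\,j}\,a^j .$$

Write $\sqrt{3+2\eta-\eta^2}=\sqrt3\sum_n f_n\eta^n$. Then $f_0=1$, $f_1=1/3$, and
$$3(n+1)f_{n+1}=(1-2n)f_n+(n-2)f_{n-1}.$$
This gives $f_5=8/243$ and $f_6=-2/81$, so $\gamma_{6,0}=\sqrt3(3f_6+2f_5)=-2\sqrt3/243\ne0$. Thus $\mathcal I$ has a nonzero logarithmic term at $a=0$. An algebraic function has a Puiseux expansion there, which is a contradiction. ∎

## Appendix C: Proof for Theorem 3

The upper bound is (1). Rescale time so that $a=1$. Let $\langle\cdot,\cdot\rangle$ be the inner product under $\mathrm{Exp}(1)$, and let $\iota(y)=y$. Repeated use of Lemma 2 in (1) gives
$$\Omega-\Delta\le2-\langle\iota,Q_1\cdots Q_K\iota\rangle,\tag{15}$$
with equality if there is no cross traffic.

**Step 1: Removing the cross traffic.** Let $P_k$ be the operator $Q_k$ of a hop with the same $\theta_k$ and no cross traffic, so that its service rate is $\kappa=1+\theta_k$. We claim that
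$$\langle f,Q_kh\rangle\ge\langle f,P_kh\rangle\quad\text{for nondecreasing square-integrable }f,h.\tag{16}$$

Let
$$R(x,y)=\Pr(I_{k-1}\le\min(x,y))-\Pr(I_{k-1}\le x,\,I_k\le y).$$
By Lemma 1, its double Laplace transform is $1/(\omega(\zeta+t)(\zeta+s))$.

Let $L(\omega)$ be the busy period transform of the M/M/1 queue with arrival rate $b_k$ and service rate $\mu_k$. It satisfies $b_kL^2-(\mu_k+b_k+\omega)L+\mu_k=0$. Comparison with (2) shows that $\zeta=\kappa+b_k(1-L(\omega))$. Hence
$$e^{-\zeta r}=e^{-\kappa r}\,\mathbb E[e^{-\omega Z(r)}],$$
where $Z$ is a compound Poisson process with rate $b_k$ whose jumps are busy periods. It follows that
$$R(x,y)=\int_0^{\min(x,y)}e^{-m-\kappa(x+y-2m)}\Pr\big(Z(x+y-2m)\le m\big)\,dm,$$
as one checks by taking transforms in the variables $m$, $x-m$, and $y-m$.

For fixed $\kappa$, this expression is largest when $Z\equiv0$, that is, when $b_k=0$. So cross traffic increases the joint distribution function of $(I_{k-1},I_k)$ pointwise and leaves its marginals unchanged. Hoeffding's identity [16],
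$$\mathrm{Cov}(X,X')=\iint\big(\Pr(X\le x,X'\le y)-\Pr(X\le x)\Pr(X'\le y)\big)\,dx\,dy,$$
applied to $f(I_{k-1})$ and $h(I_k)$, now gives (16).

The operators $P_k$ are self-adjoint because (8) is symmetric in $t$ and $s$. All $P_k$ and $Q_k$ preserve monotonicity by Lemma 2. Therefore
$$\langle\iota,(Q_1\cdots Q_K-P_1\cdots P_K)\iota\rangle=\sum_k\big\langle P_{k-1}\cdots P_1\iota,\,(Q_k-P_k)Q_{k+1}\cdots Q_K\iota\big\rangle\ge0.\tag{17}$$

**Step 2: The line without cross traffic.** By (9),
$$(P_kh)(y)=\mathbb E\big[h\big((y-E/\theta_k)^++E'/\kappa\big)\big],$$
where $E,E'$ are independent unit exponentials. Let $h$ be continuous with at most linear growth. Put $h_1(y)=\mathbb E[h(y+E'/\kappa)]$ and $q=P_kh$. Then $h_1'=\kappa(h_1-h)$, $q'=\theta_k(h_1-q)$, and $q(0)=h_1(0)$. With $x_k=1/\theta_k$, we have $u_k=1/(\kappa\theta_k)$, and so
$$q+u_k(q'-q'')=h,\qquad q'(0)=0.$$
The homogeneous solutions are spanned by $e^{\kappa y}$ and $e^{-\theta_ky}$, so $q$ is the only solution of at most linear growth. In other words, $P_k$ is a resolvent of reflected Brownian motion, whose correlation function was studied in [17]. By uniqueness,
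$$P_jP_k=\frac{u_jP_j-u_kP_k}{u_j-u_k}\qquad(u_j\ne u_k).\tag{18}$$
The functions $\xi/(\xi+u_k)$ obey the same identity.

The semicircle law satisfies $\int\sigma(d\xi)/(\xi+u)=(u+2-\sqrt{u^2+4u})/2$, which equals $\theta_k/\kappa$ at $u=u_k$. Also, Lemma 1 gives
$$\langle\iota,Q_k\iota\rangle=2-\zeta_k(0)^{-2},\tag{19}$$
and $\zeta_k(0)=\kappa$ when $b_k=0$. Hence
$$\langle\iota,P_k\iota\rangle-1=1-\frac1{\kappa^2}=\int\frac\xi{\xi+u_k}\,\sigma(d\xi).$$
For distinct $u_k$, (18) expresses $P_1\cdots P_K$ and $\prod_k\xi/(\xi+u_k)$ as the same affine combination of their factors. Thus
$$2-\langle\iota,P_1\cdots P_K\iota\rangle=g(x_1,\dots,x_K),$$
and this extends to all $u_k$ by continuity. With (15) and (17), this proves (6) and its equality case.

**Step 3: The additive bound.** Let $\delta_k=Q_k\iota-\iota$. By (9),
$$\delta_k'(y)=b_k/\mu_k-\Pr(V(y)>0).$$
The initial workload $\mathrm{Exp}(\theta_k)$ stochastically dominates the stationary law of $V$, whose tail is $(b_k/\mu_k)e^{-\kappa x}$. By monotonicity of the workload in its initial value, $\Pr(V(y)>0)\ge b_k/\mu_k$. So $\delta_k$ is nonincreasing.

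Let $(\tilde I_k)$ be the Markov chain with kernels $Q_k$ and $\mathrm{Exp}(1)$ marginals. The rearrangement inequality and (19) give
$$\mathbb E[\tilde I_0(\tilde I_k-\tilde I_{k-1})]=\mathbb E[\tilde I_0\,\delta_k(\tilde I_{k-1})]\ge\mathbb E[\tilde I_{k-1}\delta_k(\tilde I_{k-1})]=-\zeta_k(0)^{-2}.$$
Summing over $k$ and using (15) proves (7). Finally, $\zeta_k(0)^2\ge a\mu_k$, so (7) shows that $\Delta\to\Omega$ when all $b_k\to\infty$. ∎

## Appendix D: Proof for Theorem 4

The function $\Lambda$ is increasing, and
$$\frac{4(1+x)}{27}-\frac{x^2}{(1+x)^2}=\frac{(x-2)^2(4x+1)}{27(1+x)^2}.\tag{20}$$
Thus $\Lambda(x)\le4(1+x)/27$ for all $x\ge0$. Since $a\Omega=1+a\,\mathbb E[T]$, both inequalities of the theorem follow from (6) once we prove
$$g(x_1,\dots,x_K)\le\Lambda(x_1+\dots+x_K).\tag{21}$$
For $K=1$, Appendix C gives $g(x)=x^2/(1+x)^2$, so (21) holds.

**Step 1: Two hops.** Let $x=x_1+x_2$ and $m=x_1x_2\le x^2/4$. By (18) and continuity,
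$$g(x_1,x_2)=\frac{u_1g(x_1)-u_2g(x_2)}{u_1-u_2}=\frac{(x+m)^2-2m-m^2/(x+m)}{(1+x+m)^2}.$$
Therefore
$$g(x_1,x_2)-\frac{x^2}{(1+x)^2}=\frac m{(1+x+m)^2}\cdot\frac{\Gamma(m)}{(1+x)^2},\tag{22}$$
where
$$\Gamma(m)=m(1+2x)-2(1+x)-\frac{(1+x)^2m}{x+m}.$$

If $x\le2$, then $m\le1$ and $\Gamma(m)<0$, which gives (21).

Suppose that $y=x-2>0$. Since $(1+x)^2/(4+x)\ge3/2$ and $\frac72y-4\le y^2$,
$$\Gamma(x^2/4)\le-4+\tfrac72y+\tfrac{13}4y^2+\tfrac12y^3\le\tfrac12y^2(9+4y).$$
The function $\Gamma$ is convex and $\Gamma(0)<0$. Hence $\Gamma(m)\le\frac12(x-2)^2(4x+1)$ on $[0,x^2/4]$. Moreover,
$$\frac m{(1+x+m)^2}=\frac{x_1}{(1+x_1)^2}\cdot\frac{x_2}{(1+x_2)^2}\le\frac1{16}.$$
So (22) is at most $(x-2)^2(4x+1)/(32(1+x)^2)$. Comparison with (20) gives (21).

**Step 2: Merging hops.** Let $K\ge3$. Choose $x_*$ with $g(x_*)=g(x_1,\dots,x_{K-1})$, and put $u_*=x_*^2/(1+x_*)$. The function $\prod_{k<K}(1+u_ks)-(1+u_*s)$ is convex for $s\ge0$ and vanishes at 0, so it can change sign only from negative to positive. Taking $s=1/\xi$, we see that
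$$\delta(\xi)=\prod_{k<K}\frac\xi{\xi+u_k}-\frac\xi{\xi+u_*}$$
is nonpositive below some $\xi_0$ and nonnegative above it. Since $\int\delta\,d\sigma=0$,
$$\int\delta(\xi)\frac\xi{\xi+u_K}\,d\sigma=\int\delta(\xi)\Big(\frac\xi{\xi+u_K}-\frac{\xi_0}{\xi_0+u_K}\Big)d\sigma\ge0.$$
That is, $g(x_1,\dots,x_K)\le g(x_*,x_K)$.

**Step 3: Induction.** Let $x'=x_1+\dots+x_{K-1}$. The induction hypothesis is $g(x_*)\le\Lambda(x')$.

If $x_*\le x'$, Step 1 gives $g(x_*,x_K)\le\Lambda(x_*+x_K)\le\Lambda(x'+x_K)$.

If $x_*>x'$, then $\Lambda(x')\ge g(x_*)>g(x')$. This forces $x'>2$ and $g(x_*)>4/9$. Apply Chebyshev's integral inequality to the increasing functions $\xi/(\xi+u_*)$ and $\xi/(\xi+u_K)$, and use $g(x_K)\le x_K/4$. We obtain
$$g(x_*,x_K)\le g(x_*)+(1-g(x_*))\,g(x_K)\le\Lambda(x')+\tfrac5{36}x_K\le\Lambda(x'+x_K),$$
because $5/36<4/27$. This proves (21).

**Sharpness.** Take no cross traffic, $\theta_1=a/2$, and $\theta_k\to\infty$ for $k\ge2$. By the equality case of Theorem 3, $a\Omega\to3$ and $a(\Omega-\Delta)\to g(2)=4/9$. Hence $\Delta/\Omega\to23/27$, with equality when $K=1$. ∎
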